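\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\def\boldl{{\mbox{\boldmath $l$}}}
\def\xlo{\underline{x}}
\def\xhi{\overline{x}}
\newcommand{\defn}[0]{\textit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{$D$-ary Minimum-Delay Coding at Nearly the Cost of One Package-Merge Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When codewords queue for a channel, expected delay depends on both the
mean and the second moment of codeword length, and a Huffman code need
not minimize it. For Poisson arrivals and $n$ input symbols, Larmore
found a minimum-delay binary code in $O(n^5)$ time, and the
Package-Merge algorithm later brought this to $O(n^4)$. Here the
problem is solved exactly, for every output alphabet size, with
$O(n^2\log^5 n)$ arithmetic operations for real probabilities and
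$O(n\log^2 W)$ for integer counts summing to $W$. More generally, take
two convex increasing length penalties, the second a convex function
of the first, and confine lengths to a range of width $L$. All vertices
of their convex trade-off curve can be listed with $O(nL\log^5 n)$
operations, whereas Package-Merge uses $O(nL)$ to find one. Some such
curves have $\Omega(nL)$ vertices. In contrast, for probabilities
given as fractions written in binary, it is NP-hard to minimize mean
length under a bound on variance, and NP-hard to find a binary code of
minimum average age of information.
\end{abstract}

\section{Introduction}
\label{intro}

Consider a source that produces symbols from $\{1,\ldots,n\}$,
$n\ge2$, independently and with probabilities
$p_1\ge\cdots\ge p_n>0$. A prefix code over $D\ge2$ output letters with
integer codeword lengths $\boldl=(l_1,\ldots,l_n)$ exists exactly when
the Kraft sum $\sum_i D^{-l_i}$ is at most $1$, so we identify a code
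with its length vector. For a \defn{penalty} $\varphi$, write
$$M_\varphi=\sum_i p_i\varphi(l_i),\quad
M_1=\sum_i p_il_i,\quad M_2=\sum_i p_il_i^2 .$$
Baer~\cite{Baer07} showed how to minimize $M_\varphi$ for one convex
increasing $\varphi$, with all lengths in $[l_{\min},l_{\max}]$, in
$O(nL)$ time, where $L=l_{\max}-l_{\min}$.

A motivating example in that paper is the quadratic penalty, which
arises as a subproblem of minimizing delay. Suppose symbols arrive as
a Poisson process of rate $\lambda$ and the channel sends one letter
per unit time. By the Pollaczek--Khinchine formula, expected delay is
\begin{equation}
T=M_1+\frac{\lambda M_2}{2(1-\lambda M_1)}
\label{delay}
\end{equation}
if $\lambda M_1<1$, and it is infinite otherwise. Some code of minimum
delay also minimizes $M_1+tM_2$ for a suitable $t>0$. However, $t$ is
not known in advance, and earlier algorithms solve a fresh coding
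problem for each candidate value. A designer who weighs compression
against a convex decoding cost faces the same difficulty.

We therefore solve the problem for all $t$ together. For penalties
$\varphi,\psi$ and $l_{\min}<l\le l_{\max}$, let
$$u_l=\varphi(l)-\varphi(l-1),\qquad v_l=\psi(l)-\psi(l-1).$$
Call the pair \defn{ordered} if $u_l$ is positive and nondecreasing and
$v_l/u_l$ is nonnegative and nondecreasing. For example,
$\varphi(l)=l$ forms an ordered pair with every convex nondecreasing
$\psi$. The \defn{trade-off problem} is:
$$
\begin{array}{ll}
\mbox{Given} & \mbox{sorted weights } p_i>0,\ D,\ l_{\min},\ l_{\max},\\
& \mbox{and an ordered pair } (\varphi,\psi)\\
\mbox{Find} & \Phi(t)=\min\,(M_\varphi+tM_\psi)\mbox{ for all } t>0\\
\mbox{subject to} & \sum_i D^{-l_i}\le1,\quad
l_i\in\{l_{\min},\ldots,l_{\max}\}.
\end{array}
$$
The weights in this problem need not sum to $1$. The function $\Phi$
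is concave and piecewise affine. A point $(M_\varphi,M_\psi)$ that is
optimal on an open interval of $t$ is a \defn{vertex}. These points are
the corners of the lower left boundary of the convex hull of all
achievable points.

We list all vertices in $O(nL\log^5n)$ time. Minimum-delay coding then
takes $O(n^2\log^5n)$ time in the worst case. A simpler form of the
algorithm takes $O(n\log^2W)$ time when the probabilities come from
integer counts summing to $W$. The algorithms are deterministic, and
each arithmetic operation or comparison takes unit time.

Section~\ref{prelim} reviews earlier work and adapts Package-Merge to
search only between two known solutions. Section~\ref{algorithm} gives
the trade-off algorithm and shows that its running time is optimal, up
to logarithmic factors, for general ordered pairs.
Section~\ref{mindelay} applies it to delay. Section~\ref{hard} proves
that two other problems about $M_1$ and $M_2$ are NP-hard.

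\section{Preliminaries}
\label{prelim}

The closest earlier results fall into four groups:
\begin{enumerate}
\item Larmore~\cite{Larm} minimized (\ref{delay}) for binary codes in
$O(n^5)$ time by tracing the convex hull of the points $(M_1,M_2)$,
using $O(n^2)$ quadratic-penalty subproblems.
\item Package-Merge~\cite{LaHi} was extended to convex penalties
in~\cite{Baer06}, lowering Larmore's bound to $O(n^4)$. It was extended
to nonbinary codes and a minimum length in~\cite{Baer07}.
\item For the linear penalty, binary length-limited coding now takes
$O(n\log l_{\max})$ time on sorted input~\cite{ChLi}. That reduction
charges every level of the tree at the same rate, so it does not cover
the quadratic penalty.
\item Variance can be minimized efficiently among codes of minimum
mean length~\cite{Kou}. Codes with a budget on a second cost are
studied in~\cite{BGSS}, and codes within an additive constant of
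minimum age in~\cite{MPT}.
\end{enumerate}

\textit{Outline of the method:} In suitable coordinates, the optimal
code moves monotonically with $t$. Solving for one $t$ therefore cuts
the search region in two, and the parts can be searched separately.
This scheme is familiar from parametric minimum cuts~\cite{GGT,Hoch}.
For real weights the difficulty is to find a $t$ that cuts the region
evenly. We do so by showing that one sort turns Package-Merge into a
planar shortest path problem.

Abbreviate $a=l_{\min}$ and $b=l_{\max}$. We assume throughout that
$1\le a<b\le n$ and $D^a<n\le D^b$. For increasing penalties, every
other case is trivial, infeasible, or reduces to this one. As
in~\cite{Huff,Baer07}, add at most $D-2$ dummy symbols of weight zero
so that $D-1$ divides $n-1$. This less than doubles $n$. Let
$w_1\le\cdots\le w_n$ be the resulting weights, and precompute
$S(m)=w_1+\cdots+w_m$.

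Fix for now one penalty, with increments
$0<c_{a+1}\le\cdots\le c_b$. The following coordinates, which count the
internal nodes at depth $l$ or more, come from~\cite{LaPr,GoZh}.

\begin{definition}
A \defn{profile} is an integer vector $x=(x_a,\ldots,x_b)$ with
$x_a=(n-D^a)/(D-1)$, $x_b=0$, and
$$0\le m_l\le n,\quad\mbox{where } m_l=Dx_{l-1}-x_l\quad(a<l\le b).$$
Its \defn{cost} is $\sum_l c_lS(m_l)$, and $|x|=\sum_lx_l$. For profiles
$\xlo\le\xhi$, compared coordinatewise, the \defn{box} $[\xlo,\xhi]$ is
the set of profiles between them. Its \defn{area} is
$A=|\xhi|-|\xlo|$. Level $l$ is \defn{active} if $\xlo$ and $\xhi$
differ in coordinate $l-1$ or $l$.
\end{definition}

Profiles are nonnegative, and all of them lie in one \defn{full box}.
Its corners are given by
$$\xlo_l=\max(0,D\xlo_{l-1}-n),\qquad \xhi_l=\min(z_l,D\xhi_{l-1}),$$
where $z_b=0$ and $z_{l-1}=\lfloor(z_l+n)/D\rfloor$. Since
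$z_l\le n/(D-1)$, the full box has $DA\le2nL$.

For any box, set
$$\alpha_l=\max(0,D\xlo_{l-1}-\xhi_l),\quad
\beta_l=\min(n,D\xhi_{l-1}-\xlo_l).$$

\medskip
\noindent\textbf{Package-Merge in a Box}

\textit{Step 1.} For $l=b,\ldots,a+1$, form \defn{list $l$} from two
kinds of entries. \defn{Coin} $i$, for $\alpha_l<i\le\beta_l$, weighs
$c_lw_i$. \defn{Package} $y$, for $\xlo_l<y\le\xhi_l$, weighs the sum
of the entries numbered $Dy-D+1,\ldots,Dy$ in list $l+1$. Merge the two
sequences by weight, with coins first in a tie. Number the entries
consecutively from $\alpha_l+\xlo_l+1$.

\textit{Step 2.} For $l=a+1,\ldots,b$, let $x_l$ be $\xlo_l$ plus the
number of packages in list $l$ that are numbered at most $Dx_{l-1}$.
\medskip

The required entries exist, because the corners are profiles and so
$\alpha_l+\xlo_l\le D\xlo_{l-1}$ and $D\xhi_{l-1}\le\beta_l+\xhi_l$.
The lists have total length at most $(D+2)A$, and those of inactive
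levels are empty. We store a box by its at most $2A$ active levels.
The procedure then takes $O(DA)$ time for $A\ge1$.

The second part of the next lemma is the reduction of~\cite{Baer07}.
We include a proof because we need this particular rule for ties.

\begin{lemma}
\label{least}
The procedure returns a profile of minimum cost in the box, and this
profile is coordinatewise at most every other one of minimum cost. For
the full box, it describes an optimal code.
\end{lemma}

\begin{proof}
For an integer $k\in[\xlo_{l-1},\xhi_{l-1}]$, call $y$ \defn{feasible}
if $\xlo_l\le y\le\xhi_l$ and $0\le Dk-y\le n$. Let $V_b(0)=0$ and
\begin{equation}
V_{l-1}(k)=\min_{y\ {\rm feasible}}\{c_lS(Dk-y)+V_l(y)\}.
\label{rec}
\end{equation}
Assume inductively that package $y$ of list $l$ weighs
$V_l(y)-V_l(y-1)$ and that these weights are nondecreasing. Choosing a
feasible $y$ means taking initial segments of the coins and of the
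packages, with $Dk-\alpha_l-\xlo_l$ entries in all. A prefix of the
merged list is a cheapest choice, and the tie rule gives the least
minimizer $y_l(k)$. Subtracting the values for $k$ and $k-1$ proves the
inductive assumption for list $l-1$. Thus the output $x$ is optimal.
The function $y_l$ is nondecreasing, so any optimal $x'$ satisfies
$x'_l\ge y_l(x'_{l-1})\ge y_l(x_{l-1})=x_l$ by induction on $l$.

Next take any code for the original symbols. Shorten codewords, keeping
lengths at least $a$, for as long as the Kraft inequality allows. If the
greatest length is now $h$, the unused Kraft sum is $eD^{-h}$ with
$0\le e\le D-2$. The dummy symbols fill this gap exactly. Assign the
longer codewords to the lighter symbols, and let $m_l$ count the lengths
that are at least $l$. Kraft equality is equivalent to
\begin{equation}
\sum_{l=a+1}^b m_lD^{-l}=x_aD^{-a}.
\label{width}
\end{equation}
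Hence $x_l=Dx_{l-1}-m_l$ defines a profile. Up to the constant charge
for length $a$, its cost is at most the penalty of the original code.

Conversely, every profile satisfies (\ref{width}), so it describes a
code of the same cost whenever $m_l$ is nonincreasing. Suppose the least
optimal profile has $m_l<m_{l+1}$. Then $x_l\ge1$. Put $x'_j=x_j$ for
$j<l$, $x'_l=x_l-1$, and $x'_j=\min(x_j,Dx'_{j-1})$ for $j>l$. This is
a profile with $m'_l=m_l+1$, $m'_{l+1}\le m_{l+1}-1$, and $m'_j\le m_j$
elsewhere. The cost changes by at most
$c_lw_{m_l+1}-c_{l+1}w_{m_{l+1}}\le0$, contradicting the choice of $x$.
\end{proof}

\begin{lemma}
\label{nest}
If the penalty is changed so that no ratio $c_{l+1}/c_l$ decreases, then
no coordinate of the least optimal profile increases.
\end{lemma}

\begin{proof}
Use the full box, and divide the weights in list $l$ by $c_l$. Coins then
do not depend on the penalty. A package is $c_{l+1}/c_l$ times a sum of
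nonnegative entries of the rescaled list $l+1$. Sums and order statistics
are monotone, so by induction from $l=b$ no rescaled entry decreases.
Therefore no package moves earlier in its list, and no $y_l(k)$
increases. Induction along Step~2 completes the proof.
\end{proof}

For an ordered pair, the increments $c_l=u_l+tv_l$ are positive and
nondecreasing in $l$, and each $c_{l+1}/c_l$ is nondecreasing in $t$.
The least optimal profile $x(t)$ is therefore nonincreasing in $t$. In
particular, there are $O(nL)$ vertices, which extends Larmore's count.
Running Package-Merge once per vertex would take $O(n^2L^2)$ time.

\section{A General Trade-off Algorithm}
\label{algorithm}

\begin{theorem}
\label{main}
For sorted weights, any $D\ge2$, and any ordered pair of penalties, all
vertices can be listed in order
\begin{enumerate}
\item[(i)] in $O(nL\log^5n)$ time for arbitrary real inputs;
\item[(ii)] in $O(nL\log U)$ time if weights and penalties are
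nonnegative integers and $U\ge2$ bounds $M_\varphi$ and $M_\psi$ for all
codes with lengths in $[l_{\min},l_{\max}]$.
\end{enumerate}
The code for any one vertex is then found in $O(nL)$ time. The constants
do not depend on $D$.
\end{theorem}

A \defn{subproblem} is an interval of $t$ together with a box that
contains $x(t)$ throughout the interval. To \defn{test} a value $s$ in the
interval is to run Package-Merge in that box, which returns $x(s)$. By
Lemma~\ref{nest}, the box $[x(s),\xhi]$ serves for $t<s$ and the box
$[\xlo,x(s)]$ serves for $t>s$. Their areas sum to $A$.

With each box we keep the costs of $\xhi$ under $\varphi$ and $\psi$. The
costs of $x(s)$ differ from these only at active levels, so they take
$O(A)$ further time. With each vertex we record a value of $t$ that
produced it. One run in the full box then recovers its code.

For (ii), the breakpoints of $\Phi$ are ratios of positive integers at
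most $U$. They lie in $[1/U,U]$ and are at least $U^{-2}$ apart. Test both
ends of $[1/(2U),2U]$ and bisect repeatedly. Discard an interval when its
box has area zero or its length is below $U^{-2}$. Every affine piece of
$\Phi$ has a point of the finest bisection grid in its interior, so every
vertex is found. There are $O(\log U)$ stages, each of total area at most
that of the full box. A final scan removes repeated and nonvertex points.
This proves (ii).

For real inputs, bisection can need arbitrarily many stages. We use
Megiddo's parametric search~\cite{Megi} instead. It calls for an algorithm
that makes its comparisons in few rounds, whereas Package-Merge finishes
each list before starting the next. The next two lemmas remove this
dependence between lists.

Define the \defn{density} of an entry of list $l$ as $D^l$ times its
weight. The density of a package is the mean of the densities of its $D$
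constituents. Density order solves the fractional knapsack relaxation, a
relaxation also used for parallel Huffman coding in~\cite{SeSe}. We use it
to predict the lists without weighing any package.

\medskip
\noindent\textbf{Carry Procedure}

\textit{Step 1.} Sort the coins of all lists together by increasing
density, breaking ties by level and then by increasing index.

\textit{Step 2.} Start an empty \defn{provisional list} for each level,
numbered like the true list. Append each coin in turn to the provisional
list of its level. Whenever an entry of provisional list $l$ receives the
number $Dk$, with $\xlo_{l-1}<k\le\xhi_{l-1}$, immediately append a
\defn{token} for package $k$ to provisional list $l-1$. This may cause
further carries.
\medskip

By induction from level $b$, every package receives a token. Step~2 takes
$O(DA)$ time and compares no weights. Let $\hat y_l(k)$ be $\xlo_l$ plus
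the number of tokens numbered at most $Dk$ in provisional list $l$. This
value is feasible in (\ref{rec}) and nondecreasing in $k$.

\begin{lemma}
\label{two}
The minimum in (\ref{rec}) is attained at $\hat y_l(k)$ or at
$\hat y_l(k)+1$.
\end{lemma}

\begin{proof}
Pause just before appending a coin, and let $\theta$ be its density. We
claim that, in every list, packages that have tokens have density at most
$\theta$, and all the other packages except possibly the first have density
at least $\theta$.

List $b$ has no packages. Suppose the claim holds for list $l$, and let
$r+1$ be the next unused number in its provisional list. Every entry placed
there has density at most $\theta$. At most one entry not yet placed has
density below $\theta$. In the true list, therefore, entries numbered at
most $r$ have density at most $\theta$, and entries numbered at least $r+2$
have density at least $\theta$.

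If package $j$ of list $l-1$ has a token, then $Dj\le r$, so its density is
at most $\theta$. If packages $j-1$ and $j$ both exist and lack tokens, then
$D(j-1)\ge r+1$. All constituents of $j$ are then numbered at least $r+2$,
so its density is at least $\theta$. This proves the claim.

Now put $\hat y=\hat y_l(k)$ and $\hat m=Dk-\hat y$. Let $H(y)$ be the
expression minimized in (\ref{rec}). It is convex, and $H(y)-H(y-1)$ is the
weight of package $y$ minus that of coin $Dk-y+1$. If $\hat y-1$ is
feasible, token $\hat y$ precedes coin $\hat m+1$, so the claim gives
$H(\hat y)\le H(\hat y-1)$. If $\hat y+2$ is feasible, coin $\hat m-1$
precedes both tokens $\hat y+1$ and $\hat y+2$, so the claim gives
$H(\hat y+2)\ge H(\hat y+1)$. The lemma follows by convexity.
\end{proof}

A \defn{planar layered digraph} has its nodes on parallel lines, with edges
running only from each line to the next and no two edges crossing.

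\begin{lemma}
\label{planar}
Given the density order for a box of area $A\ge1$, one can build a planar
layered digraph on $O(A\log n)$ nodes whose source-to-sink distance is the
minimum cost in the box, less the fixed cost of the inactive levels. The
construction takes $O(DA+A\log n)$ time and compares no weights. Each edge
length is some $c_l$ times a number that does not depend on the penalty once
the density order is fixed.
\end{lemma}

\begin{proof}
Use nodes $(l,k)$ with $\xlo_l\le k\le\xhi_l$. Join $(l-1,k)$ to $(l,y)$,
with length $c_lS(Dk-y)$, for the feasible
$y\in\{\hat y_l(k),\hat y_l(k)+1\}$. An inactive level has a single edge,
which we contract. This leaves $O(A)$ nodes, and Lemma~\ref{two} shows that
the distance from $(a,x_a)$ to $(b,0)$ is as required.

Edges at level $l$ can cross only within a group of consecutive $k$ sharing
one value $y=\hat y_l(k)$. If $y=\xhi_l$, the group has no crossings.
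Otherwise each member has both edges, except possibly a leftmost member with
$Dk=y$, whose one edge crosses nothing. For the members with both edges, let
$f_k$ and $g_k$ be the lengths to $y$ and $y+1$. The differences
$$d_k=f_k-g_k=c_lw_{Dk-y}$$
are nondecreasing in $k$.

For a run of consecutive members, we build a planar graph with a left
terminal $P$ and a right terminal $Q$, at distances $f_k$ and $g_k$ from each
member $k$. One member needs only its two edges. Given adjacent runs with
terminals $P',Q',P'',Q''$ from left to right, let $d$ be the last $d_k$ of the
left run. Add nodes $Z,P,Q$ and the edges
$$
\begin{array}{lll}
P'\xrightarrow{\,0\,}P, & Q'\xrightarrow{\,d\,}Z, & Z\xrightarrow{\,0\,}P,\\[2pt]
Q''\xrightarrow{\,0\,}Q, & P''\xrightarrow{\,0\,}Z, & Z\xrightarrow{-d}Q.
\end{array}
$$
With the two outer edges subdivided, this occupies two layers and has no
crossing. A member of the left run has distances $\min(f_k,g_k+d)=f_k$ and
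$g_k$. A member of the right run has distances $f_k$ and
$\min(g_k,f_k-d)=g_k$.

Combine the runs of each group in a balanced binary tree, and join the final
terminals to $(l,y)$ and $(l,y+1)$ by edges of length zero. Pad with further
zero-length edges so that level $l$ spans $O(\log n)$ layers throughout. Each
of these layers has $O(\xhi_{l-1}-\xlo_{l-1}+1)$ nodes.
\end{proof}

We use the following result of Subramanian, Tamassia, and Vitter~\cite{STV}.
\textit{The distance between two given nodes of an $N$-node planar layered
digraph with nonnegative edge lengths can be computed deterministically in
$O(\log^3N)$ steps by $N$ processors of a concurrent-read, exclusive-write
PRAM.} Their algorithm only adds and compares lengths. All source-to-sink
paths in our graph have equally many edges, so negative lengths can be removed
by adding the same amount to every edge. For $t>0$, an affine function of $t$
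with sufficiently large coefficients serves as this amount.

\medskip
\noindent\textit{Proof of Theorem~\ref{main}(i):}
Begin with the interval $(0,\infty)$ and the full box. For a box of area
zero, report its only profile. Otherwise let the interval be $(t_1,t_2)$. We
maintain a subinterval $(s_1,s_2)$, initially the whole interval. After
testing $s\in(s_1,s_2)$, set $s_1=s$ if $|x(s)|>|\xlo|+A/2$, and set $s_2=s$
otherwise.

Simulate the following computation with $t$ left unspecified. Sort the coins
by density with Batcher's network~\cite{Batc}, which has $O(\log^2n)$ rounds.
Build the graph of Lemma~\ref{planar}, and apply the algorithm of~\cite{STV}.
There are $O(\log^3n)$ rounds in all. Each makes $O(DA\log n)$ comparisons
between affine functions of $t$.

In each round, collect the points of $(s_1,s_2)$ at which two compared
functions cross. Test a median of these points, discard those no longer in
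the interval, and repeat. After $O(\log n)$ tests, each comparison has one
outcome throughout $(s_1,s_2)$, and the simulation proceeds. With linear-time
median selection, a round costs $O(DA\log n)$, so the simulation costs
$O(DA\log^4n)$.

On the final interval the computation follows a single branch and returns an
affine function. Thus $\Phi$ is affine there, and testing an interior point
gives its vertex. Recurse on $(t_1,s_1)$ with box $[x(s_1),\xhi]$ and on
$(s_2,t_2)$ with box $[\xlo,x(s_2)]$, omitting empty intervals. Each of these
boxes has area at most $A/2$.

The recursion has depth $O(\log n)$, and the sum of $DA$ at each depth is
$O(nL)$. The reported intervals cover all but finitely many positive $t$, so
every vertex is reported. Repetitions are adjacent and can be removed by a
scan. \hfill$\blacksquare$
\medskip

For general ordered pairs, only the logarithmic factors can be improved.

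\begin{theorem}
\label{lower}
Let $N=2^k$, where $2\le k\le J\le N$ are integers. There is a binary instance
with $n=4N+3J$, $l_{\min}=1$, $l_{\max}=k+3+3J$, $\varphi(l)=l$, and
$\psi(l)=K^l$ for some $K$, that has at least $(J+1)N/4=\Omega(nL)$ vertices.
\end{theorem}

\begin{proof}
Take $2N$ symbols of weight $1$ and $2N$ of weight $2$. For each
$R=6N\cdot12^r$, $0\le r<J$, add a triple of weights $3R,4R,4R$.

Every code minimizing $M_1$ has the lengths produced by some run of Huffman's
algorithm. Indeed, its longest codewords include those of two lightest
symbols, which can be made siblings and merged, and induction applies. Here a
run first pairs the ones. It then joins the $3N$ items of weight $2$ into a
subtree, with $N$ items at depth $k+1$ and $2N$ at depth $k+2$. Let $i$ be the
number of pairs of ones among the shallower items. Each triple in turn places
the preceding subtree at relative depth $3$ or $2$. Let $j$ count the triples
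that use depth $2$. There are then $2(N-i)$ ones of length $l_{\max}-j$, and
all other symbols are shorter. If $i=N$, the greatest length is
$l_{\max}-j-1$.

Perturb the twos to $2\pm\epsilon s$ for $1\le s\le N$, and each pair $4R,4R$
to $4R\pm\epsilon N^2/4$. For given $i,j$, the least value of $M_1$ is now a
constant plus
\begin{equation}
\epsilon\left[jN^2/4+i(i+1)/2\right].
\label{excess}
\end{equation}
Fix $0\le j_0\le J$ and $0\le i_0<N/4$. Put $h=l_{\max}-j_0$ and
$t=\epsilon(2i_0+1)K^{-h}/4$. As $K\to\infty$, lengths above $h$ become
prohibitively expensive. For the remaining codes, $tM_\psi$ tends to
$\epsilon(2i_0+1)/4$ times the weight at length $h$. If $\epsilon$ is small,
only the Huffman codes above can be optimal.

Those with $j\ne j_0$ have $j>j_0$ or $(j,i)=(j_0-1,N)$. In either case
(\ref{excess}) is at least $\epsilon(j_0+1)N^2/4$. For $j=j_0$, the limiting
cost above the constant is
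$$\epsilon\left[j_0N^2/4+i(i+1)/2+(i_0+\tfrac12)(N-i)\right].$$
Its unique minimum is at $i=i_0$ and is below $\epsilon(j_0+1)N^2/4$. For large
$K$, each choice of $(j_0,i_0)$ therefore gives a vertex with a different
value of (\ref{excess}).
\end{proof}

\section{Minimum-delay Prefix Coding}
\label{mindelay}

We now return to probabilities summing to $1$, with $p_n$ the smallest
positive one.

\begin{theorem}
\label{delaythm}
For sorted probabilities and any $D\ge2$, a code minimizing (\ref{delay}) with
lengths in $[l_{\min},l_{\max}]$ can be found in $O(nL^*\log^5n)$ time, where
$$L^*=\min\{L,\ n,\ 2\log_2(1/p_n)\}.$$
In particular, $O(n^2\log^5n)$ time suffices without length bounds. If the
probabilities are proportional to positive integer counts summing to $W$, then
$O(n\log^2W)$ time suffices.
\end{theorem}

\begin{proof}
The reduction to vertices is Larmore's~\cite{Larm}. The delay is nondecreasing
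in both moments. Writing $z^+=\max(z,0)$, the condition $T\ge\tau$ is
equivalent to
$$\lambda M_2\ge2(\tau-M_1)^+(1-\lambda M_1)^+ .$$
The right side is convex in $M_1$, so $T$ is quasiconcave. Every achievable
point is coordinatewise at least a convex combination of vertices. Hence some
vertex for the ordered pair $(l,l^2)$ minimizes $T$, and Theorem~\ref{main}
finds it.

It remains to bound the lengths needed. Take the nonbinding limit
$l_{\max}=n$, and consider the full tree given by the least optimal profile for
the linear penalty. Let its height be $h$. It has at least $D$ deepest leaves,
so one of them, $\nu_0$, is not a dummy. Let $\nu_1,\nu_2,\ldots$ be its
successive ancestors. For $j\le h-a-1$, exchanging the subtree at $\nu_j$ with
a sibling of $\nu_{j+1}$ respects the length bounds. That sibling therefore
weighs at least as much as $\nu_j$, so $\nu_{j+2}$ weighs at least twice as much
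as $\nu_j$. This gives $h-a\le2\log_2(1/p_n)$.

The linear penalty has all increment ratios equal to $1$. By
Lemma~\ref{nest}, every $x(t)$ also describes a tree of height at most $h$.
Lowering $l_{\max}$ to $a+\lfloor L^*\rfloor$ thus leaves $\Phi$ unchanged.
For integer counts, $L^*=O(\log W)$, and Theorem~\ref{main}(ii) applies with
$U=Wn^2\le W^3$.
\end{proof}

One can also require fringe at most $d$, meaning that no two lengths differ by
more than $d\ge1$. As in~\cite{Baer07}, try each feasible window $[a',a'+d]$.
Only $a'\le\lceil\log_Dn\rceil$ is needed, so the time is $O(nd\log^6n)$.

The minimum length introduced in~\cite{Baer07} has a further use. It lets us
handle objectives that are not monotone in $M_1$, such as the mean plus a
nonnegative multiple of the variance or of the standard deviation.

\begin{theorem}
\label{quasi}
Let $F(M_1,M_2)$ be quasiconcave on $\{M_2\ge M_1^2\}$, nondecreasing in $M_2$,
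and computable in constant time. For $l_{\max}\le n$, a code minimizing $F$ with
lengths in $[l_{\min},l_{\max}]$ can be found in $O(nL\log^6n)$ time.
\end{theorem}

\begin{proof}
Some corner of the lower convex hull of the achievable points minimizes $F$.
That corner minimizes $\sum_ip_i(l_i-\mu)^2$ for an open interval of $\mu$.
Shrink the interval so that one integer $a'\in[a,b]$ is strictly nearest to
$\mu$ throughout. Lengths below $a'$ are not used, since raising them lowers the
penalty. If $D^{a'}\ge n$, all lengths equal $a'$. Otherwise $a'<b$, so
$\mu<a'+\frac12$. Up to a constant, the penalty is then
$$(2a'+1-2\mu)\,l+(l-a')(l-a'-1).$$
The corner is therefore a vertex for the ordered pair $(l,(l-a')(l-a'-1))$ with
minimum length $a'$. Apply Theorem~\ref{main} to the $O(\log n)$ values of $a'$
with $D^{a'}<n$, and also try the fixed-length codes.
\end{proof}

Theorem~\ref{lower} uses an exponential penalty. It does not show that the pair
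$(l,l^2)$ can have $\Omega(n^2)$ vertices, and we leave open whether minimum
delay can be found in subquadratic time for all real probabilities.

\section{Variance-limited Prefix Coding}
\label{hard}

Fringe is one measure of the spread of codeword lengths, and bounding it leaves
the coding problem polynomial~\cite{Baer07}. Variance is another measure, but
the best code under a bound on variance need not be a corner of the convex hull.
The same is true of the code minimizing average age of information, which
in~\cite{MPT} is
\begin{equation}
M_1+\frac{M_2}{2M_1}-\frac12 .
\label{age}
\end{equation}

\begin{theorem}
\label{np}
Let probabilities and bounds be fractions written in binary, and let lengths be
unrestricted.
\begin{enumerate}
\item[(i)] For each fixed $D\ge2$, it is NP-complete to decide whether some code
meets given upper bounds on both the mean and the variance of its length.
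\item[(ii)] For $D=2$, it is NP-hard to minimize (\ref{age}).
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing each $l_i$ by $\min(l_i,n)$ preserves the Kraft inequality, since
contracting nodes with one child gives a tree of height below $n$. It increases
neither the mean nor the variance. Thus the problem in (i) is in NP.

We reduce from Subset Sum~\cite{Karp}: given positive integers $s_1,\ldots,s_k$
and $\sigma$, does some subset of the $s_j$ sum to $\sigma$? In this proof,
moments are taken with unnormalized weights of total $W$, and constants may
depend on $D$.

\textit{Base weights.} Let $G$ be the larger of $k$ and a sufficiently large
integer constant, and put $q_l=D^{-l}/l$. For $j=1,\ldots,k$, let $g=2DGj+1$ and
create a \defn{block} with three classes of symbols and two states:
\begin{center}
\begin{tabular}{cccc}
Number & Weight & State 0 length & State 1 length\\ \hline
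$g$ & $q_g$ & $g$ & $g-1$\\
$2D(g+1)$ & $q_{g+1}$ & $g$ & $g+1$\\
$D^2(g+2)$ & $q_{g+2}$ & $g+2$ & $g+1$
\end{tabular}
\end{center}
With all blocks in state 0, their Kraft sum is below $D^{-G}$. Write the
remainder to $1$ in base $D$ as $\sum_le_lD^{-l}$. Add $e_l$ \defn{fillers} of
length $l$ and weight $D^{-l}/(l+1)$, which lies in $(q_{l+1},q_l)$. Call the
resulting code $\boldl^0$. Denote moments under these base weights by
$\bar M_1,\bar M_2$, and those of $\boldl^0$ by $\bar B_1,\bar B_2$.

For a symbol of weight $q$, the function $ql(l+1)/2+D^{-l}/(D-1)$ changes by
$l(q-q_l)$ from $l-1$ to $l$. For a filler, it is minimized only at the assigned
length. For a block symbol, it is minimized exactly at the two lengths in the
table. Summing over symbols and using the Kraft inequality shows that every code
has
\begin{equation}
\bar M_1+\bar M_2\ge\bar B_1+\bar B_2 .
\label{support}
\end{equation}
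Equality holds exactly when the Kraft sum is $1$ and every symbol has a
minimizing length.

We claim that $(\bar M_1,\bar M_2)=(\bar B_1,\bar B_2)$ holds precisely for the
$2^k$ \defn{state codes}, obtained from $\boldl^0$ by choosing a state for each
block. Consider a code with equality in (\ref{support}). In one block, let
$z_0,z_1,z_2$ be the fractions of the three classes that take their state 1
lengths. Relative to $\boldl^0$, this block changes the Kraft sum by
$$(D-1)D^{-g}\,[gz_0-2(g+1)z_1+(g+2)z_2]$$
and changes $\bar M_1$ by
$$-D^{-g}\,[z_0-2z_1+z_2].$$
A nonzero bracket has absolute value between $G^{-O(1)}$ and $G^{O(1)}$, while
successive values of $g$ differ by $2DG$. The first nonzero change of either kind
therefore cannot be canceled by later blocks. So both totals vanish only if every
bracket vanishes, which means $z_0=z_1=z_2$ in each block. Since $g$ and
$2D(g+1)$ are coprime, this common value is $0$ or $1$. Conversely, a state code
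makes every bracket vanish and gives equality in (\ref{support}). This proves the
claim.

\textit{Perturbation.} In block $j$, lower one weight of the first class by
$(g+1)\epsilon s_j$ and one of the second class by $g\epsilon s_j$. Switching this
block to state 1 now changes $M_1$ by $\epsilon s_j$ and changes $M_2$ by
$$[(g+1)(2g-1)-g(2g+1)]\,\epsilon s_j=-\epsilon s_j .$$
Set $B_1=M_1(\boldl^0)+\epsilon\sigma$ and $B_2=M_2(\boldl^0)-\epsilon\sigma$. A
state code has
\begin{equation}
(M_1,M_2)=(B_1+\epsilon e,\ B_2-\epsilon e),
\label{state}
\end{equation}
where $e$ is the sum of its selected $s_j$ minus $\sigma$.

Let $R$ be a common denominator of the base weights, of polynomial bit length,
and let $\eta$ be a sufficiently small constant multiple of $R^{-2}$. Choose
$\epsilon>0$ so that $\epsilon\sigma\le\eta$ and each weight changes by at most a
fraction $\eta$ of itself. Polynomially many bits suffice.

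Suppose a code has $M_1+M_2\le B_1+B_2$. Its moments are $O(1)$, so they differ
from its base moments by $O(\eta)$. Also $B_i-\bar B_i=O(\eta)$. Thus
(\ref{support}) gives
\begin{equation}
M_1+M_2\ge B_1+B_2-O(\eta).
\label{near}
\end{equation}
If in addition $|M_1-B_1|=O(\sqrt\eta)$, then each $\bar M_i$ differs from
$\bar B_i$ by less than $1/R$. Both are multiples of $1/R$, so the code is a state
code.

\textit{Variance.} Require mean at most $B_1/W$ and variance at most
$B_2/W-(B_1/W)^2$. These conditions imply $M_1\le B_1$ and $M_2\le B_2$. By
(\ref{near}), $|M_1-B_1|=O(\eta)$, so the code is a state code, and (\ref{state})
forces $e=0$. A state code with $e=0$ meets both bounds. This proves (i).

\textit{Age.} Let $D=2$. We arrange that
\begin{equation}
W(B_1+B_2)=2B_1^2 .
\label{tangent}
\end{equation}
Adding $3\delta,-3\delta,\delta$ to the weights of the fillers of lengths $1,2,3$
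changes $W$ by $\delta$ and preserves both moments of every state code. Hence
$\delta=2B_1^2/(B_1+B_2)-W$ achieves (\ref{tangent}).

Make this correction first for the base weights, before choosing $R$. There is one
filler of each length $1,\ldots,G$. As $G\to\infty$, therefore, $W$, $\bar B_1$,
and $\bar B_1+\bar B_2$ tend to $2\ln2-1$, $2-2\ln2$, and $2$, so
$\delta\to-0.0096\ldots$. The three corrected weights tend to about $0.221$,
$0.112$, and $0.0216$. These lie inside the required intervals
$(\frac18,\frac12)$, $(\frac1{24},\frac18)$, and $(\frac1{64},\frac1{24})$, so the
preceding analysis still holds. Repeat the correction after the perturbation. Its
size is then $O(\eta)$, which the estimates above allow.

Given (\ref{tangent}), the age $M_1/W+M_2/(2M_1)-\frac12$ is at most $2B_1/W-1$
exactly when
$$M_1+M_2+2(M_1-B_1)^2/W\le B_1+B_2 .$$
By (\ref{near}), such a code has $|M_1-B_1|=O(\sqrt\eta)$ and so is a state code.
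By (\ref{state}), a state code satisfies the inequality exactly when $e=0$. This
proves (ii).
\end{proof}

This reduction uses exponentially small probabilities, so it does not apply to
polynomially bounded counts. The $O(n^2\log^5n)$ bound of Theorem~\ref{delaythm}
holds however small the probabilities are.

\begin{thebibliography}{99}

\bibitem{Baer07} M.~B. Baer, ``$D$-ary bounded-length Huffman coding,''
arXiv:cs/0701012, 2007.

\bibitem{Larm} L.~L. Larmore, ``Minimum delay codes,'' \emph{SIAM J. Comput.},
vol.~18, no.~1, pp.~82--94, 1989.

\bibitem{LaHi} L.~L. Larmore and D.~S. Hirschberg, ``A fast algorithm for optimal
length-limited Huffman codes,'' \emph{J. ACM}, vol.~37, no.~3, pp.~464--473, 1990.

\bibitem{Baer06} M.~B. Baer, ``Source coding for quasiarithmetic penalties,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4380--4393, 2006.

\bibitem{ChLi} S.~Chi and J.~Lian, ``A deterministic $O(n\log n)$ algorithm for
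fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194, 2026.

\bibitem{Kou} L.~T. Kou, ``Minimum variance Huffman codes,'' \emph{SIAM J.
Comput.}, vol.~11, no.~1, pp.~138--148, 1982.

\bibitem{BGSS} S.~Banchhor, R.~Gajjala, Y.~Sabharwal, and S.~Sen,
``Generalizations of length limited Huffman coding for hierarchical memory
settings,'' arXiv:2010.05005, 2020.

\bibitem{MPT} P.~Mayekar, P.~Parag, and H.~Tyagi, ``Optimal source codes for timely
updates,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp.~3714--3731, 2020.

\bibitem{GGT} G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan, ``A fast parametric
maximum flow algorithm and applications,'' \emph{SIAM J. Comput.}, vol.~18, no.~1,
pp.~30--55, 1989.

\bibitem{Hoch} D.~S. Hochbaum, ``An efficient algorithm for image segmentation,
Markov random fields and related problems,'' \emph{J. ACM}, vol.~48, no.~4,
pp.~686--701, 2001.

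\bibitem{Huff} D.~A. Huffman, ``A method for the construction of
minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

\bibitem{LaPr} L.~L. Larmore and T.~M. Przytycka, ``Constructing Huffman trees in
parallel,'' \emph{SIAM J. Comput.}, vol.~24, no.~6, pp.~1163--1169, 1995.

\bibitem{GoZh} M.~Golin and Y.~Zhang, ``A dynamic programming approach to
length-limited Huffman coding,'' arXiv:0806.4899, 2008.

\bibitem{Megi} N.~Megiddo, ``Applying parallel computation algorithms in the design
of serial algorithms,'' \emph{J. ACM}, vol.~30, no.~4, pp.~852--865, 1983.

\bibitem{SeSe} M.~Seddighin and S.~Seddighin, ``Massively parallel algorithms for
Huffman coding,'' arXiv:2610.09157, 2026.

\bibitem{STV} S.~Subramanian, R.~Tamassia, and J.~S. Vitter, ``An efficient parallel
algorithm for shortest paths in planar layered digraphs,'' \emph{Algorithmica},
vol.~14, no.~4, pp.~322--339, 1995.

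\bibitem{Batc} K.~E. Batcher, ``Sorting networks and their applications,'' in
\emph{Proc. AFIPS Spring Joint Computer Conf.}, 1968, pp.~307--314.

\bibitem{Karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in
\emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.

\end{thebibliography}
\end{document}
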